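# Best Approximation by Sums of Sleeve Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sleeve function composes a univariate profile with the squared distance to a curve or a manifold. Such functions were proposed as a more flexible substitute for ridge functions. We determine what this flexibility is worth when they serve as building blocks. Consider sums of $n$ sleeve functions based on well-separated $k$-dimensional manifolds in $\mathbb R^d$. Assume that the profiles are polynomially bounded and are supported at distances where the projection is single-valued. We prove that these sums approximate Sobolev functions of smoothness $r$ with the exact order $n^{-r/(d-k)}$ if the manifolds are bounded in $C^3$. For $C^2$-manifolds, the same order holds up to logarithms. Curves are therefore no better than hyperplanes, whereas curved manifolds of dimension at least two break Maiorov's barrier $n^{-r/(d-1)}$. If the geometric conditions are dropped, even very short Jordan arcs achieve the univariate order $n^{-r}$.

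**Keywords.** Sleeve functions, ridge functions, nonlinear approximation, reach, tube formula.

**AMS subject classification.** 41A25, 41A30, 41A46, 41A63.

## 1 Introduction

A standard way to handle a function of many variables is to assemble it from pieces that depend on only a few features of the input. The best understood pieces are the ridge functions $x\mapsto g(\langle a,x\rangle)$, whose sums contain all shallow neural networks.

Maiorov [Mai99] showed that sums of $n$ ridge functions approximate the Sobolev class of smoothness $r$ on the $d$-dimensional ball with the exact $L^2$-order
$$n^{-r/(d-1)};$$
see also Petrushev [Pet98] for the upper bound. Other norms are treated in [GMMR02, Mai10], and radial functions in [Mai03]. Geuchen, Salanevich, Schavemaker & Voigtlaender [GSSV24] closed a gap in [Mai10] and found the order $n^{-r/(d-k)}$ for ridge functions $g(Ax)$ with $k$-variate profiles.

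In search of a richer model, Keiper [Kei19] introduced the *sleeve functions*
$$x\mapsto g\bigl(\operatorname{dist}(x,M)^2\bigr),$$
where $M$ is a manifold, and recovered them from point queries when $M$ is a subspace. Beinert [Bei21] passed to curved geometry. His method captures a sleeve function over a Jordan $C^2$-arc, provided that the arc is well-separated. Cloninger & Klock [CK21] approximate sums of functions of distances by deep networks, and likewise functions of the projection onto a manifold. Regression for the latter model is studied by Wu & Maggioni [WM26].

All these works assume that the target has the given structure. They leave open whether sleeve functions are more expressive than ridge functions for general targets.

The known lower bounds do not decide this. They exploit that a direction, a matrix or a centre has finitely many parameters, whereas even a single arc has infinitely many. Discretizing the manifolds does not help either. Their metric entropy in the Hausdorff distance has order $\epsilon^{-k/2}$, which exceeds the entropy $\epsilon^{-d/r}$ of the whole Sobolev class as soon as $r>2d/k$.

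**Our Contribution.** We answer the question in the regime where the projection is single-valued. Let $\Omega$ be the open unit ball of $\mathbb R^d$.

**Definition 1.1 (Crease-Free Sleeve Function).** Let $M\subset\mathbb R^d$ be compact, and let $g\colon[0,\infty)\to\mathbb R$ be bounded and Borel measurable. The sleeve function $g(\operatorname{dist}(\cdot,M)^2)$ is *crease-free* if there is $\tau\in(0,\infty]$ such that $g$ vanishes on $[\tau^2,\infty)$ and every point of
$$U:=\{x\in\Omega:\operatorname{dist}(x,M)<\tau\}$$
has a unique nearest point in $M$.

For a $\rho$-separated manifold, $\tau=\rho$ is always admissible. If the projection is single-valued on all of $\Omega$, we may take $\tau=\infty$, and the support of $g$ is unrestricted.

In the following results, both the manifolds and the profiles may depend on the target, and the profiles are bounded by a power of $n$.

- Sums of $n$ crease-free sleeve functions over well-separated $k$-manifolds with bounded third derivatives have the exact approximation order $n^{-r/(d-k)}$. For $C^2$-manifolds, this holds up to a power of $\log n$ (Theorem 6.4). In particular, well-separated curves give the same exponent as ridge functions.
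- The gain for $k\ge2$ comes from curvature. Sleeve functions over affine subspaces of any dimension cannot beat $n^{-r/(d-1)}$ (Corollary 5.2).
- The lower bounds also cover sums of functions of the projections onto $k$-manifolds. So bending the index space does not improve the exponent of $k$-variate ridge functions (Remark 5.3).
- Without the geometric hypotheses, the answer changes. Smooth Jordan arcs of length at most $1/n$ achieve the order $n^{-r}$ in every dimension (Theorem 7.1).

The main observation is that an oscillating test function sees very little of a sleeve function. Up to a tiny error, all $N^d$ moments of frequency at most $N$ are quadratic polynomials in about $N^k$ numbers, although the manifold has little smoothness and the profile has none. We derive this from Weyl's tube formula [Wey39] and then count sign patterns, as Maiorov does for ridge functions. Unlike [Mai99, GSSV24], we need a bound on the size of the profiles. The exponent remains the same for bounds as large as $\exp(n^{o(1)})$.

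**Roadmap.** Section 2 collects the results that we quote. Section 3 studies well-separated manifolds and establishes the tube formula. It is used in Section 4 to describe the moments of a sleeve function, which leads to the lower bounds in Section 5. The matching construction and the main theorem follow in Section 6. Arcs without uniform separation are the subject of Section 7.

## 2 Preliminaries

We fix integers $d\ge2$, $1\le k\le d-1$ and $r\ge1$, as well as exponents $1\le q\le p\le\infty$. The Euclidean norm is $|\cdot|$. Closed and open balls are written $B_s(x)$ and $\mathring B_s(x)$, and the centre is omitted if it is the origin. The constants $c,C>0$, and those hidden in $O(\cdot)$, may change from line to line. They depend only on $d,k,r,p,q$ and on the parameters $\rho,R,H,b$ introduced below.

Let $M\subset\mathbb R^d$ be compact. A point $x$ is *unambiguous* if it has a unique nearest point $\operatorname{proj}(x)$ in $M$. The set $M$ has *reach* at least $\rho$ if all $x$ with $\operatorname{dist}(x,M)<\rho$ are unambiguous. For $y\in M$, we denote the tangent and normal cones by $\operatorname{Tan}(y)$ and $\operatorname{Nor}(y)$, and we put
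$$V_y:=\{z:\operatorname{dist}(y+z,M)=|z|\}.$$

**Theorem 2.1 (Federer [Fed59, Thms 4.8 and 4.18]).** *The set $M$ has reach at least $\rho$ if and only if*
$$\operatorname{dist}\bigl(y'-y,\operatorname{Tan}(y)\bigr)\le\frac{|y'-y|^2}{2\rho}\qquad\text{for all }y,y'\in M.\tag{1}$$
*In this case, the following holds.*

*(i) The projection is continuous on the unambiguous points, and it is $2$-Lipschitz on $\{x:\operatorname{dist}(x,M)\le\rho/2\}$.*

*(ii) The set $V_y$ is closed and convex, and $\operatorname{Nor}(y)\cap\mathring B_\rho\subset V_y\subset\operatorname{Nor}(y)$.*

*(iii) If $z\in V_y\setminus\{0\}$ and all points near $y+z$ are unambiguous, then $\lambda z\in V_y$ for some $\lambda>1$.*

The lower bounds rest on a count of sign patterns.

**Theorem 2.2 (Warren [War68], in the form of [GJ95]).** *A family of $\mu$ real polynomials of degree at most $2$ in $v\le\mu$ variables attains at most $(16e\mu/v)^v$ sign vectors in $\{-1,0,1\}^\mu$.*

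For the upper bounds, we use two classical facts. By Tchakaloff's theorem [Tch57], the $j$-dimensional sphere carries a cubature rule with positive weights and at most $Cm^j$ nodes that is exact for polynomials of degree $m$.

Further, let $\|f\|_{W^r_p(\Omega)}\le1$. Extending $f$ periodically and applying Jackson's theorem, we obtain for every $N$ a real trigonometric polynomial
$$T(x)=\sum_{\zeta\in\mathbb Z^d\cap[-N,N]^d}a_\zeta\, e^{i\langle\zeta,x\rangle},\qquad |a_\zeta|\le C,\qquad\|f-T\|_{L^p(\Omega)}\le CN^{-r}.\tag{2}$$

## 3 Well-Separation of Manifolds

For a submanifold $S$, let $\Pi^S_y$ be the orthogonal projector onto the tangent space $T_yS$. Its derivative $D\Pi^S_y$ is a linear map on $T_yS$, which we extend by zero on the orthogonal complement.

**Definition 3.1 (Well-Separation).** Let $\rho,R,H>0$. The class $\mathcal M_k$ consists of the non-empty compact $k$-dimensional $C^2$-submanifolds $M\subset B_R$, with or without boundary, that have reach at least $\rho$. For $k\ge2$, we require the same reach of $\partial M$.

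The subclass $\mathcal M_k^H$ consists of the $C^3$-manifolds in $\mathcal M_k$ for which $y\mapsto D\Pi^M_y$ and $y\mapsto D\Pi_y^{\partial M}$ are $H$-Lipschitz.

For Jordan arcs, the reach condition is the $\rho$-separation of [Bei21]. The additional condition in $\mathcal M^H_k$ is a bound on third derivatives. We begin with some standard consequences of the reach.

**Lemma 3.2 (Bounded Geometry).** *Let $M\in\mathcal M_k$. Let $S=M$ or, if $k\ge2$, $S=\partial M$, and put $j:=\dim S$.*

*(i) We have $\mathcal H^j(S)\le C$. For $\ell\le1$, the set $S$ splits into at most $C\ell^{-j}$ Borel sets of diameter at most $\ell$.*

*(ii) Points $y,y'\in S$ with $|y-y'|\le\rho$ are joined in $S$ by a path of length at most $2|y-y'|$.*

*(iii) The second fundamental form of $S$ is bounded by $1/\rho$, and $y\mapsto\Pi_y^S$ is $C$-Lipschitz.*

*For $k=1$, the boundary $\partial M$ has at most $C$ points.*

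*Proof.* By compactness of $B_R$ and of the Grassmannian, $S$ splits into at most $C$ Borel sets of diameter at most $\rho/2$, on each of which $\|\Pi_y^S-\Pi\|\le1/4$ for a fixed projector $\Pi$ of rank $j$. For two points of such a set, (1) gives
$$|(I-\Pi)(y'-y)|\le\tfrac12|y'-y|.$$
Each set is thus a $2$-Lipschitz image of a subset of a $j$-dimensional ball of radius $R$. This proves (i).

For (ii), project the segment from $y$ to $y'$ onto $S$ and use Theorem 2.1(i).

Letting $y'\to y$ in (1) bounds the second fundamental form, and hence $D\Pi^S$. Integration along the paths from (ii) gives (iii).

Finally, (i) and (ii) show that $M$ has at most $C$ components. For $k=1$, each of them has at most two boundary points. ∎

We split $M$ into two *strata*: the interior, of dimension $j=k$, and the boundary, of dimension $j=k-1$. On the interior, $\operatorname{Nor}(y)$ is isometric to $Z:=\mathbb R^{d-k}$. On the boundary, it is isometric to $Z:=\mathbb R^{d-k}\times[0,\infty)$, where the last coordinate corresponds to the outer conormal. The next lemma compares the family of normal cones with a piecewise affine model taken from a finite list.

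**Lemma 3.3 (Patches).** *Let $M\in\mathcal M_k$ and $\nu:=1$, or let $M\in\mathcal M_k^H$ and $\nu:=2$. For $\ell\le c$, the manifold splits into at most $C\ell^{-k}$ Borel patches $P$, each contained in one stratum, with the following data:*

- *a continuous map $Q\colon P\to\mathbb R^{d\times(d-j)}$ with orthonormal columns and $Q(y)Z=\operatorname{Nor}(y)$;*
- *a continuous map $t\colon P\to\mathbb R^k$ with $|t(y)|\le\ell$;*
- *an affine map $G\colon\mathbb R^k\to\mathbb R^d\times\mathbb R^{d\times(d-j)}$ with coefficients in $\ell^2\mathbb Z\cap[-C,C]$.*

*The deviation $\Delta(y):=(y,Q(y))-G(t(y))$ satisfies $|\Delta(y)|\le C\ell^\nu$.*

*Proof.* Take patches of diameter at most $\ell$ from Lemma 3.2. For $k=1$, each boundary point forms its own patch, where we choose any frame and set $t=0$.

On the other patches, fix $y_0\in P$ and a frame $Q(y_0)$. Apply $I-\Pi^M_y$ to its first $d-k$ columns. On the boundary, apply also $\Pi^M_y-\Pi^{\partial M}_y$ to its last column. Define $Q(y)$ by Gram–Schmidt orthonormalization of the resulting vectors. For small $\ell$, this is a smooth function of the projectors with uniformly bounded first and second derivatives. On the boundary, the last column remains the *outer* conormal by continuity along the path from Lemma 3.2(ii).

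Let $t(y)$ be the coordinates of $\Pi^M_{y_0}(y-y_0)$ in an orthonormal basis of $T_{y_0}M$. By (1), $y$ is an affine function of $t(y)$ up to $O(\ell^2)$.

For $\nu=1$, it suffices to note that $Q(y)=Q(y_0)+O(\ell)$. For $\nu=2$, integration along the same paths gives
$$\Pi^S_y=\Pi^S_{y_0}+D\Pi^S_{y_0}(y-y_0)+O(\ell^2)$$
for each projector involved. Hence $Q(y)$ is affine in $t(y)$ up to $O(\ell^2)$ too. Rounding the coefficients costs another $O(\ell^2)$. ∎

Next, we show that the fibres of the projection cannot end inside $U$. This is the only place where creases have to be excluded.

**Lemma 3.4 (Full Fibres).** *Let $M\in\mathcal M_k$, and let $\tau$ and $U$ be as in Definition 1.1. For $y\in\operatorname{proj}(U)$, we have*
$$\{x\in U:\operatorname{proj}(x)=y\}=K_y:=\bigl(y+\operatorname{Nor}(y)\bigr)\cap\Omega\cap\mathring B_\tau(y).$$

*Proof.* Since $K_y\subset U$, the fibre equals $K_y\cap(y+V_y)$. It is thus a non-empty, relatively closed subset of the convex set $K_y$. We show that it is relatively open.

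Let $y+z$ be in the fibre. If $z=0$, Theorem 2.1(ii) applies directly. Otherwise, $\lambda z\in V_y$ for some $\lambda>1$ because $U$ is open. Choose $0<\alpha<1/\lambda$ so close to $1/\lambda$ that $u_0:=(1-\alpha\lambda)z/(1-\alpha)$ has norm less than $\rho$. For $z'\in\operatorname{Nor}(y)$ near $z$, write
$$z'=\alpha\,\lambda z+(1-\alpha)u,\qquad u:=u_0+\frac{z'-z}{1-\alpha}.$$

Then $|u|<\rho$. Moreover, $u\in\operatorname{Nor}(y)$. Indeed, either $u_0$ lies in the relative interior of this cone, or the cone is a half-space with $z$ on its boundary, in which case it contains $z'-z$. So $u\in V_y$, and $z'\in V_y$ by convexity. ∎

Our lower bounds allow an additional weight along the manifold. In the setting of Definition 1.1, a *weighted crease-free sleeve function* has the form
$$F(x)=\omega(\operatorname{proj}(x))\,g\bigl(\operatorname{dist}(x,M)^2\bigr)\quad\text{on }U,\qquad F=0\quad\text{on }\Omega\setminus U,$$
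where $\omega\colon M\to[-1,1]$ is Borel measurable. The choice $\omega=1$ gives the ordinary sleeve functions.

For a stratum $S$, let $A_{y,z}$ be its shape operator at $y$ in the normal direction $z$. It is linear in $z$ and has norm at most $|z|/\rho$. On a zero-dimensional stratum, we set $\det(I-A_{y,z}):=1$.

**Proposition 3.5 (Tube Formula).** *Let $F$ be as above with $M\in\mathcal M_k$, and let $\chi$ be continuous with support in $\Omega$. Put $\omega_*:=\omega\,1_{\operatorname{proj}(U)}$. Summing over the two strata, we have*
$$\int F\chi\,dx=\sum_S\int_S\omega_*(y)\int_{\operatorname{Nor}(y)}\chi(y+z)\,g(|z|^2)\det(I-A_{y,z})\,dz\,d\mathcal H^j(y).$$

*Proof.* The set $\operatorname{proj}(U)$ is $\sigma$-compact and thus measurable. By Lemma 3.4, the map $(y,z)\mapsto y+z$ is a bijection from $\{(y,z):y\in\operatorname{proj}(U),\ y+z\in K_y\}$ onto $U$. On the normal bundle of each stratum, it is $C^1$ with Jacobian $|\det(I-A_{y,z})|$.

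For the pairs under consideration, $y$ minimizes $y'\mapsto\frac12|y+z-y'|^2$ on its stratum. The Hessian $I-A_{y,z}$ is therefore positive semi-definite, and the absolute value can be dropped.

Now apply the area formula. The inner integral extends to all of $\operatorname{Nor}(y)$ since $\chi(y+z)g(|z|^2)=0$ for $y+z\notin K_y$. ∎

## 4 Moments of Sleeve Functions

Fix a Gevrey cut-off $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$ and $\psi=1$ on $B_{1/2}$, whose derivatives of order $l$ have norm at most $C^l(l!)^2$. Let $\mathcal T_N$ be the set of products $\psi T$, where $T$ is a real trigonometric polynomial with frequencies in $[-N,N]^d$ and absolute coefficient sum at most one.

In the tube formula, the manifold and the profile are coupled only through the test function and a polynomial Jacobian. We can therefore expand the test function and never have to differentiate the sleeve function.

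**Theorem 4.1 (Quadratic Reduction).** *Consider $\mathcal M_k$ with $\nu=1$ or $\mathcal M_k^H$ with $\nu=2$. There is a constant $C_0$ with the following property. Let $\ell\le c$, and let $N\ge1$ and $m\ge J\ge1$ be integers such that*
$$\delta:=\Bigl(\frac{C_0N\ell}{m}\Bigr)^m+\Bigl(\frac{C_0N\ell^\nu}{J}\Bigr)^J+(C_0J\ell)^J\le1.$$
*Then there are a finite set $\mathcal G$ and an integer $v$ with*
$$\log\#\mathcal G\le C\ell^{-k}\log(1/\ell),\qquad v\le C(m/\ell)^kJ^{d^2+d},$$
*and real polynomials $\mathcal Q_{\mathfrak g,\chi}$ of degree at most two on $\mathbb R^v$, indexed by $\mathfrak g\in\mathcal G$ and $\chi\in\mathcal T_N$, such that the following holds. For every weighted crease-free sleeve function $F$ over a manifold of the class and with $|g|\le\Lambda$, there are $\mathfrak g\in\mathcal G$ and $X\in\mathbb R^v$ with*
$$\Bigl|\int F\chi\,dx-\mathcal Q_{\mathfrak g,\chi}(X)\Bigr|\le C\Lambda\delta\qquad\text{for all }\chi\in\mathcal T_N.$$

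*Proof.* Let $\mathfrak g$ be the list of the pairs $(j,G)$ belonging to the patches of Lemma 3.3. There are at most $C\ell^{-k}$ entries with at most $\ell^{-C}$ possibilities each. This gives the bound on $\#\mathcal G$.

On a patch $P$, substitute $z=sQ(y)\theta$, where $\theta$ runs through the unit vectors $\Theta$ of $Z$. Only $s\le R+1$ contributes to the tube formula. The Jacobian has the form
$$\det(I-A_{y,sQ(y)\theta})=\sum_{|\beta|\le j}a_\beta(y)\,s^{|\beta|}\theta^\beta,\qquad|a_\beta|\le C.$$
Split $[0,R+1]$ into at most $C/\ell$ intervals $I$ of length at most $\ell$. By Proposition 3.5, $\int F\chi\,dx$ is the sum over $P$, $I$ and $\beta$ of
$$\int_P\int_I\Bigl[\int_\Theta\chi\bigl(y+sQ(y)\theta\bigr)\,\theta^\beta\,d\theta\Bigr]\,g(s^2)\,s^{d-j-1+|\beta|}\,ds\;\omega_*(y)\,a_\beta(y)\,d\mathcal H^j(y).\tag{3}$$

We now replace $\chi$ in (3) by a polynomial. Write $s=s_0+\sigma$, where $s_0$ is the left end point of $I$. The map $\Phi_s(y,Q):=y+sQ\theta$ is linear, so
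$$y+sQ(y)\theta=x_0+x_1+x_2$$
with
$$x_0:=\Phi_{s_0}(G(0)),\qquad x_1:=\Phi_{s_0+\sigma}(G(t))-x_0,\qquad x_2:=\Phi_{s_0+\sigma}(\Delta).$$
Here $|x_1|\le C\ell$ and $|x_2|\le C\ell^\nu$. Both vectors are polynomials of degree at most one in each of $t$, $\sigma$ and $\Delta$, and $x_1$ does not involve $\Delta$.

A single frequency $\zeta$ of $\chi$ contributes a multiple of
$$e^{i\langle\zeta,x_0\rangle}\cdot e^{i\langle\zeta,x_1\rangle}\cdot e^{i\langle\zeta,x_2\rangle}\cdot\psi(x_0+x_1+x_2).$$
Replace the last three factors by their Taylor polynomials in $x_1$, $x_2$ and $x_1+x_2$, of degrees $m-1$, $J-1$ and $J-1$ respectively. For suitable $C_0$, the three remainders are bounded by the three terms of $\delta$. All factors have modulus at most one, and $\delta\le1$. So the product changes by at most $C\delta$.

Sum over $\zeta$, take real parts and integrate over $\theta$. Up to an error $C\delta$, the bracket in (3) becomes a polynomial
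$$\sum_{|\alpha|\le3m,\ |\alpha'|\le2J,\ l\le3m}c_{\alpha,\alpha',l}\;t(y)^\alpha\,\Delta(y)^{\alpha'}\,\sigma^l.$$
Its coefficients depend only on $\chi$, $(j,G)$, $I$ and $\beta$. By Lemma 3.2(i), the error after summing (3) over all $P,I,\beta$ is at most $C\Lambda\delta$.

What remains is a bilinear form, determined by $\mathfrak g$ and $\chi$, in the numbers
$$\int_Pt^\alpha\Delta^{\alpha'}\omega_*a_\beta\,d\mathcal H^j\qquad\text{and}\qquad\int_I\sigma^l\,g(s^2)\,s^{l'}\,ds\quad(0\le l'\le d-1).$$
These numbers do not depend on $\chi$. Since $\Delta$ has at most $d^2+d$ entries, there are at most $C\ell^{-k}m^kJ^{d^2+d}$ numbers of the first kind. There are at most $Cm/\ell$ of the second kind. We collect them in $X$, padded with zeros if necessary. ∎

## 5 Lower Bounds for Sums of Sleeve Functions

A Sobolev ball contains functions that realize arbitrary signs on about $N^d$ moments. By Theorem 4.1, a sum of $n$ sleeve functions has only about $nN^k$ variables to match them.

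**Theorem 5.1 (Lower Bound).** *Let $\rho,R,H,b>0$ and $\kappa:=d^2+2d$.*

*(i) For every $n\ge1$, there is $f$ with $\|f\|_{W^r_\infty(\Omega)}\le1$ such that*
$$\|f-F\|_{L^1(\Omega)}\ge c\,n^{-r/(d-k)}$$
*for all sums $F$ of $n$ weighted crease-free sleeve functions over $\mathcal M_k^H$ whose profiles are bounded by $\Lambda:=n^b$.*

*(ii) For every $n\ge1$ and $\Lambda\ge3$, there is $f$ with $\|f\|_{W^r_\infty(\Omega)}\le1$ such that*
$$\|f-F\|_{L^1(\Omega)}\ge c\,\bigl(n\log^\kappa(n\Lambda)\bigr)^{-r/(d-k)}$$
*for all such sums over $\mathcal M_k$ whose profiles are bounded by $\Lambda$.*

*Proof.* **Step 1: test functions.** For a large integer $N$, consider the Fejér kernel
$$K_N(x):=\prod_{l=1}^d\Bigl(\frac{\sin(Nx_l/2)}{N\sin(x_l/2)}\Bigr)^2.$$
Its coefficients are non-negative and sum to one. We have $K_N\ge2^{-d}$ on $B_{1/N}$. For $|x_l|\le\pi$, the $l$th factor is at most $\min\{1,\pi^2/(Nx_l)^2\}$.

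For a constant $h\ge4$, put $\Gamma:=(h/N)\mathbb Z^d\cap B_{1/4}$ and $\mu:=\#\Gamma$. The functions $\chi_u:=\psi\,K_N(\cdot-u)$ with $u\in\Gamma$ are non-negative, belong to $\mathcal T_N$, and satisfy $\sum_u\chi_u\le C$.

Let $\varphi\ge0$ be smooth with support in $B_1$ and integral one. For $\varepsilon\in\{-1,1\}^\Gamma$, define
$$f_\varepsilon(x):=c_0N^{-r}\sum_{u\in\Gamma}\varepsilon_u\,\varphi(N(x-u)),$$
where $c_0$ is so small that $\|f_\varepsilon\|_{W^r_\infty}\le1$. The bounds on $K_N$ give
$$\varepsilon_u\int f_\varepsilon\chi_u\,dx\ge c_0N^{-r-d}\Bigl(2^{-d}-\bigl[(1+Ch^{-2})^d-1\bigr]\Bigr)\ge2c_1N^{-r-d}\tag{4}$$
with $c_1>0$, once $h$ is fixed large enough. Then $\mu\ge cN^d$.

**Step 2: counting.** Suppose that the parameters of Theorem 4.1 satisfy
$$nv\le\frac\mu{100},\qquad n\log\#\mathcal G\le\frac\mu{100},\qquad n\Lambda\delta\le N^{-r-d-1}.\tag{5}$$
We claim that some $f_\varepsilon$ has $L^1$-distance at least $c_2N^{-r}$ from all admissible sums.

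Assume instead that each $f_\varepsilon$ has a closer approximant $F_\varepsilon$. Then
$$\sum_u\Bigl|\int(f_\varepsilon-F_\varepsilon)\chi_u\,dx\Bigr|\le Cc_2N^{-r}.$$
For small $c_2$, at most $\mu/4$ of these terms exceed $c_1N^{-r-d}$.

Apply Theorem 4.1 to the $n$ summands of $F_\varepsilon$, and call the resulting data $(\mathfrak g_l,X_l)$. By (4) and (5), the vector
$$\Bigl(\operatorname{sign}\sum_{l=1}^n\mathcal Q_{\mathfrak g_l,\chi_u}(X_l)\Bigr)_{u\in\Gamma}$$
differs from $\varepsilon$ in at most $\mu/4$ places. By Theorem 2.2, the number of vectors of this form is at most
$$(\#\mathcal G)^n\Bigl(\frac{16e\mu}{nv}\Bigr)^{nv}\le e^{\mu/100}(1600e)^{\mu/100}<e^{\mu/10}.$$
By Hoeffding's inequality, each of them is within Hamming distance $\mu/4$ of at most $2^\mu e^{-\mu/8}$ vectors $\varepsilon$. They therefore cannot account for all $2^\mu$ vectors, which proves the claim.

It remains to satisfy (5). Below, $C_1$ is a large constant, and $K$ is a large constant that is chosen last.

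**Step 3: parameters for (i).** Here $\nu=2$. Choose
$$N:=\lceil Kn^{1/(d-k)}\rceil,\qquad\ell:=N^{-2/3},\qquad m:=\lceil C_1N^{1/3}\rceil,\qquad J:=3\lceil d(2+b)+r+2\rceil.$$
Then $\delta\le CN^{-J/3}$ and $n\Lambda\le N^{d(1+b)}$, which gives the last condition in (5). Both $v$ and $\log\#\mathcal G$ are at most $CN^k$, and $nN^k\le N^d/K$. So the first two conditions hold for large $K$.

**Step 4: parameters for (ii).** Here $\nu=1$. With $\lambda:=\log(n\Lambda)\ge1$, choose
$$N:=\lceil K(n\lambda^\kappa)^{1/(d-k)}\rceil,\qquad\ell:=1/N,\qquad m:=J:=\lceil C_1\log(N\Lambda)\rceil.$$
We have $J\le C\lambda\log K$ and $N\ge K\lambda$. Hence $2C_0\le J\le N/(2C_0)$, and so $\delta\le3\cdot2^{-J}$. Since $n\le N^d$, the last condition in (5) holds for large $C_1$. Finally,
$$nv+n\log\#\mathcal G\le CnN^kJ^\kappa\le C\,\frac{(\log K)^\kappa}{K}\,N^d,$$
which gives the other two conditions for large $K$. ∎

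For flat manifolds, only the moments of the profile remain to be counted.

**Corollary 5.2 (Flat Sleeve Functions).** *For sums of $n$ sleeve functions over $k$-dimensional affine subspaces meeting $B_R$, with profiles bounded by $n^b$, the statement of Theorem 5.1(i) holds with the lower bound $c\,n^{-r/(d-1)}$.*

*Proof.* Write the subspace as $y+O(\mathbb R^k\times\{0\})$ with $|y|\le R$ and an orthogonal matrix $O$. The moment of one summand is
$$\int_0^{R+1}\Bigl[\int_{|u|\le R+1}\int_{|\theta|=1}\chi\bigl(y+O(u,s\theta)\bigr)\,d\theta\,du\Bigr]g(s^2)\,s^{d-k-1}\,ds.$$
Round $(y,O)$ to the grid of width $\ell^2$. Call the result $\mathfrak g$ and the rounding error $\Delta$.

Expand in $\sigma$ and $\Delta$ as in Theorem 4.1, with $(u,\theta)$ in the role of $\theta$. The variables are now the monomials in $\Delta$ of degree at most $2J$ and at most $Cm/\ell$ moments of the profile. The choices of $\ell$, $m$ and $J$ in Step 3 give $v\le CN$ and $\log\#\mathcal G\le C\log N$. Thus (5) holds for $N=\lceil Kn^{1/(d-1)}\rceil$. ∎

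**Remark 5.3.** Take $\tau=\infty$ and constant profiles. Theorem 5.1 then applies to sums $\sum_l h_l(\operatorname{proj}_{M_l}(x))$ with arbitrary Borel functions $|h_l|\le\Lambda$, as long as the projections are single-valued on $\Omega$. These are sums of the projection models in [CK21, WM26]. For polynomially bounded $h_l$, their exponent is at most $r/(d-k)$, the value that [GSSV24] obtain with linear projections.

## 6 Approximation by Bent Discs

The construction stores the target in the shape of the manifolds rather than in the profiles. Difference quotients with respect to inner parameters are a familiar device for neural networks, see [Pin99]. Here the parameter is a whole manifold, and bending a flat disc produces an arbitrary function of $k$ variables.

For a $k$-dimensional subspace $L$, we write $x=t+z$ with $t\in L$ and $z\in L^\perp$.

**Lemma 6.1 (Bending).** *There are $\epsilon_0\in(0,1]$ and $H_0>0$, depending only on $d$ and $\rho$, with the following property. Let $w\colon L\to L^\perp$ be smooth with $\|w\|_{C^3}\le W$, and let $0\le\epsilon W\le\epsilon_0$. Then*
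$$M_\epsilon:=\{u+\epsilon w(u):u\in D\},\qquad D:=L\cap B_{4\rho+4},$$
*belongs to $\mathcal M_k^{H_0}$ with $R=4\rho+5$. For $|x|\le3$, we have*
$$\operatorname{dist}(x,M_\epsilon)^2=|z|^2-2\epsilon\langle z,w(t)\rangle+O(\epsilon^2W^2).$$

*Proof.* The squared distance is the minimum over $u\in D$ of
$$|t-u|^2+|z-\epsilon w(u)|^2.$$
If $\operatorname{dist}(x,M_\epsilon)<\rho$, then $|z|\le\rho+1$, and this function of $u$ is strictly convex for small $\epsilon_0$. So the reach is at least $\rho$.

For $k\ge2$, the sphere $\partial D$ satisfies (1) with the factor $1/(8\rho+8)$ in place of $1/(2\rho)$. By Taylor's formula, the map $u\mapsto u+\epsilon w(u)$ increases this factor by $O(\epsilon W)$ at most. So $\partial M_\epsilon$ has reach at least $\rho$ as well. The tangent projectors are smooth functions of $u$ and $\epsilon Dw(u)$, which yields $H_0$.

For $|x|\le3$, the choice $u=t$ gives the upper estimate of the distance. The lower estimate follows from
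$$|t-u|^2-2\epsilon\langle z,w(u)-w(t)\rangle\ge|t-u|^2-6\epsilon W|t-u|\ge-9\epsilon^2W^2.\qquad∎$$

The first variation of a sleeve function is thus a multiple of $\dot g(|z|^2)\langle z,w(t)\rangle$. Two obstacles remain: the profile has to vanish outside a thin tube, and the variation is odd in $z$. We handle the first with a Gaussian, which factorizes along every subspace. For the second, we use the infinitesimal rotations
$$\mathcal D_y:=(x_{d-1}-y_{d-1})\,\partial_d-(x_d-y_d)\,\partial_{d-1}.$$
For $N\ge2$, set
$$\eta:=\tfrac18\min\{\rho,1\},\qquad a:=(d+r)\,\eta^{-2}\log N,\qquad\text{so that}\qquad e^{a\eta^2}=N^{d+r}.$$

**Lemma 6.2 (Plane Waves).** *Fix a real $\varphi\in C^\infty(\mathbb R^d)$ with support in $B_{2\eta}$. Let*
$$V(x)=\sum_{\zeta\in\mathbb Z^d\cap[-N,N]^d}(\alpha_\zeta+\beta_\zeta x_d)\,e^{i\langle\zeta,x\rangle},\qquad|\alpha_\zeta|,|\beta_\zeta|\le C,\tag{6}$$
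*be real. Then there are at most $CN^{d-k}$ subspaces $L_l$ of dimension $k$ and smooth maps $w_l\colon L_l\to L_l^\perp$ such that*
$$\Bigl|\mathcal D_0(\varphi V)(x)-\sum_le^{-a|z_l|^2}\langle z_l,w_l(t_l)\rangle\Bigr|\le CN^{-r}\qquad\text{for }|x|\le3.$$
*Here $x=t_l+z_l$ is the splitting along $L_l$. Moreover,*
$$\sum_l\|w_l\|_\infty\le CN^{2d+1}e^{4a\eta^2},\qquad\|w_l\|_{C^3}\le N^C.$$
*The constants may depend on $\varphi$.*

*Proof.* Put $\phi:=e^{a|x|^2}\varphi V$, so that $\|\phi\|_{L^1}\le CN^de^{4a\eta^2}$. Since $\mathcal D_0$ annihilates radial functions, Fourier inversion gives
$$\mathcal D_0(\varphi V)(x)=e^{-a|x|^2}\int i(x_{d-1}\xi_d-x_d\xi_{d-1})\,\hat\phi(\xi)\,e^{i\langle\xi,x\rangle}\,d\xi,$$
where $\hat\phi(\xi):=(2\pi)^{-d}\int\phi(y)e^{-i\langle\xi,y\rangle}dy$.

For $|\xi|\ge\Xi:=2\sqrt d\,N$, every frequency in (6) satisfies $|\xi-\zeta|\ge|\xi|/2$. Integrating each term by parts $J$ times, we find
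$$|\hat\phi(\xi)|\le C_J\,N^de^{4a\eta^2}a^J|\xi|^{-J}.$$
For a sufficiently large fixed $J$, the region $|\xi|\ge\Xi$ therefore contributes $O(N^{-r})$.

We discretize the remaining integral by a cubature rule over directions, as is done for ridge functions in [Pet98]. Write $\xi=\xi'+\sigma\theta$, where $\xi'\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$, $\sigma\ge0$, and $\theta$ lies in the unit sphere $\mathbb S$ of $\operatorname{span}\{e_k,\dots,e_d\}$. This sphere has dimension $d-k$. Set
$$L_\theta:=\operatorname{span}\{e_1,\dots,e_{k-1},\theta\},\qquad v_\theta:=\theta_de_{d-1}-\theta_{d-1}e_d.$$
Because $k\le d-1$, we have $v_\theta\perp L_\theta$. The integral over $|\xi|\le\Xi$ equals $\int_{\mathbb S}\langle x,v_\theta\rangle P_\theta(x)\,d\theta$ with
$$P_\theta(x):=\int_{\sigma\ge0,\ |\xi'|^2+\sigma^2\le\Xi^2}i\sigma^{d-k+1}\,\hat\phi(\xi'+\sigma\theta)\,e^{i\langle\xi'+\sigma\theta,x\rangle}\,d\xi'\,d\sigma.$$
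The function $P_\theta$ depends only on the component of $x$ in $L_\theta$. It is bounded by $CN^{2d+1}e^{4a\eta^2}$, and each derivative costs a factor $CN$.

After inserting the definition of $\hat\phi$, the variable $\theta$ enters $P_\theta(x)$ only through $e^{i\sigma\langle\theta,x-y\rangle}$, where $\sigma|x-y|\le4\Xi$. For $m:=\lceil8e\Xi\rceil$, the Taylor polynomial of degree $m-1$ approximates this exponential within $2^{-m}$. Hence $\theta\mapsto\langle x,v_\theta\rangle P_\theta(x)$ is within $N^C2^{-m}=O(N^{-r})$ of a polynomial of degree $m$.

Take a positive cubature rule $(\theta_l,\lambda_l)$ of degree $m$ on $\mathbb S$ with at most $CN^{d-k}$ nodes. It computes the integral up to $O(N^{-r})$. Since $e^{-a|x|^2}=e^{-a|z_l|^2}e^{-a|t_l|^2}$, the assertion follows with $L_l:=L_{\theta_l}$ and
$$w_l(t):=\lambda_l\,e^{-a|t|^2}\operatorname{Re}P_{\theta_l}(t)\;v_{\theta_l}.\qquad∎$$

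A translation is the difference of two infinitesimal rotations. For this reason, Lemma 6.2 is enough to reach every function.

**Theorem 6.3 (Upper Bound).** *Let $\rho>0$ and $R\ge4\rho+7$. There is $b_0>0$ with the following property. For every $n\ge2$ and every $f$ with $\|f\|_{W^r_p(\Omega)}\le1$, there is a sum $F$ of at most $n$ sleeve functions such that*
$$\|f-F\|_{L^p(\Omega)}\le C\,n^{-r/(d-k)}.$$
*The manifolds are smooth discs in $\mathcal M_k^{H_0}$, and thus Jordan arcs for $k=1$. The profiles are smooth, bounded by $n^{b_0}$, and zero on $[\rho^2,\infty)$. They all coincide up to sign.*

*Proof.* Take $T$ from (2), and choose a real $V$ of the form (6) with $\partial_dV=T$. Fix finitely many smooth functions $\varphi_y$, with $y\in B_1$ and support in $B_\eta(y)$, that sum to one near $B_1$. Since $\mathcal D_y-\mathcal D_{y+\eta e_{d-1}}=\eta\,\partial_d$, we have
$$T=\frac1\eta\sum_y\bigl(\mathcal D_y-\mathcal D_{y+\eta e_{d-1}}\bigr)(\varphi_yV)\qquad\text{on }\Omega.$$

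This sum has at most $C$ terms. In each of them, we move the centre of rotation to the origin by a translation of length at most two. The domain then lies in $B_3$, the cut-off is supported in $B_{2\eta}$, and $V$ keeps the form (6). So it suffices to approximate the sum in Lemma 6.2.

Let $0\le\vartheta\le1$ be smooth, equal to one on $[0,16\eta^2]$ and zero on $[25\eta^2,\infty)$. Define
$$g(s):=-\int_s^\infty e^{-au}\vartheta(u)\,du.$$
Then $|g|\le1$, $|\dot g|\le1$ and $|\ddot g|\le Ca$, and $g$ vanishes on $[\rho^2,\infty)$. Since $|\dot g(s)-e^{-as}|\le e^{-16a\eta^2}$, replacing $e^{-a|z_l|^2}$ by $\dot g(|z_l|^2)$ changes the sum by at most
$$CN^{2d+1}e^{-12a\eta^2}\le CN^{-r}.$$

Let $M_{l,\epsilon}$ be the discs of Lemma 6.1 for $(L_l,w_l)$, where $W=N^C$. By Taylor's formula,
$$\frac{g(\operatorname{dist}(x,M_{l,0})^2)-g(\operatorname{dist}(x,M_{l,\epsilon})^2)}{2\epsilon}=\dot g(|z_l|^2)\,\langle z_l,w_l(t_l)\rangle+O(a\epsilon W^2).$$
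Choose $\epsilon:=N^{-b_0}$ with a large constant $b_0$. Then $\epsilon W\le\epsilon_0$, and the errors sum to $O(N^{-r})$.

After translating back, all discs lie in $B_{4\rho+7}$. We have approximated $T$ uniformly on $\Omega$ within $CN^{-r}$ by at most $C_2N^{d-k}$ sleeve functions, for a constant $C_2\ge1$. Their profiles are $\pm N^{b_0}g/2$. Finally, take the largest $N$ with $C_2N^{d-k}\le n$. For the finitely many $n$ with $N<2$, the choice $F=0$ suffices. ∎

To state the main result, let $E_n(\mathcal M,\Lambda)$ be the worst-case error
$$\sup_{\|f\|_{W^r_p(\Omega)}\le1}\ \inf_F\ \|f-F\|_{L^q(\Omega)}.$$
Here $F$ runs through the sums of at most $n$ crease-free sleeve functions over manifolds in $\mathcal M$ with profiles bounded by $\Lambda$.

**Theorem 6.4 (Approximation Order).** *Let $1\le k\le d-1$, $r\in\mathbb N$ and $1\le q\le p\le\infty$. Further, let $\rho>0$, $R\ge4\rho+7$, $H\ge H_0$ and $b\ge b_0$. For all $n\ge2$, we have*
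$$c\,n^{-r/(d-k)}\le E_n(\mathcal M_k^H,n^b)\le C\,n^{-r/(d-k)}.$$
*For all $\Lambda\ge\max\{3,n^{b_0}\}$, we have*
$$c\,\bigl(n\log^{d^2+2d}(n\Lambda)\bigr)^{-r/(d-k)}\le E_n(\mathcal M_k,\Lambda)\le C\,n^{-r/(d-k)}.$$

*Proof.* The sleeve functions in Theorem 6.3 are crease-free with $\tau=\rho$. Combine that theorem with Theorem 5.1 and Hölder's inequality. ∎

## 7 Arcs without Uniform Separation

For curves, Theorem 6.4 gives the exponent $r/(d-1)$. This limitation comes from the geometric hypotheses and not from the length of the curves. A short arc may wind so tightly over a small hypersurface that the two have almost the same distance function.

**Theorem 7.1 (Short Arcs).** *For every $n\ge2$ and every $f$ with $\|f\|_{W^r_p(\Omega)}\le1$, there is a sum $F$ of at most $n$ curve-based sleeve functions such that*
$$\|f-F\|_{L^p(\Omega)}\le C\,n^{-r}.$$
*The curves are smooth Jordan arcs in $B_3$ of length at most $1/n$. The profiles are smooth and bounded by $n^C$.*

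*Proof.* Put $y:=2e_1$, and write $x\in\Omega$ as $x=y+s\theta$. Then $1<s<3$, and $\theta$ lies in the spherical cap $\Theta$ of angular radius $\pi/6$ around $-e_1$.

Take $T$ from (2). The entire function $s\mapsto T(y+s\theta)$ is bounded by $CN^de^{CN}$ on a fixed Bernstein ellipse of $[0,4]$. Truncating its Chebyshev series at a suitable degree $m\le CN$ gives
$$T(y+s\theta)=\sum_{l=0}^mG_l(s)\,h_l(\theta)+O(N^{-r}).$$
The Chebyshev polynomials satisfy $|G_l|\le1$ and $|\dot G_l|\le m^2$ on $[0,4]$. The coefficients $h_l$ are smooth on the unit sphere. Their values and Lipschitz constants are bounded by some $W$ with $1\le W\le CN^{d+1}$.

For $0<\delta\le1/(4W)$, choose a smooth Jordan arc $\Gamma$ on the unit sphere that has length at most $C\delta^{2-d}$ and passes within $\delta$ of every point of $\Theta$. For instance, project a smoothed meander through a grid in a $(d-1)$-dimensional cube centrally onto the sphere. For $h\in\{0,h_0,\dots,h_m\}$, define
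$$\gamma_h:=\bigl\{y+\delta^d(1+\delta h(u))\,u:u\in\Gamma\bigr\}.$$
This is a smooth Jordan arc of length at most $C\delta^2$, and
$$\operatorname{dist}(x,\gamma_h)=s-\delta^d\max_{u\in\Gamma}\,(1+\delta h(u))\langle u,\theta\rangle+O(\delta^{2d}).$$

Since $\langle u,\theta\rangle=1-|u-\theta|^2/2$, each term of the maximum is at most
$$1+\delta h(\theta)+\delta W|u-\theta|-\tfrac14|u-\theta|^2\le1+\delta h(\theta)+\delta^2W^2.$$
A point $u\in\Gamma$ with $|u-\theta|\le\delta$ gives at least $1+\delta h(\theta)-2\delta^2W$. Hence
$$\operatorname{dist}(x,\gamma_h)=s-\delta^d-\delta^{d+1}h(\theta)+O(\delta^{d+2}W^2).$$

Let $\Psi_l(s):=\int_0^sG_l$. The mean value theorem yields
$$\frac{\Psi_l(\operatorname{dist}(x,\gamma_0))-\Psi_l(\operatorname{dist}(x,\gamma_{h_l}))}{\delta^{d+1}}=G_l(s)\,h_l(\theta)+O(m^2W^2\delta).$$
All distances lie in $[1/2,7/2]$. After a smooth cut-off, $u\mapsto\Psi_l(\sqrt u)$ is therefore a smooth bounded profile.

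Sum over $l$, and take for $\delta$ a sufficiently large negative power of $N$. This approximates $T$ within $CN^{-r}$ by $2(m+1)\le CN$ sleeve functions. It remains to choose $N$ proportional to $n$, and $F=0$ for small $n$. ∎

Each of these arcs is $\rho$-separated for some $\rho>0$, but this $\rho$ depends on $n$. The sleeve functions are in general not crease-free.

## 8 Conclusion

For well-separated, crease-free sleeve functions with moderately bounded profiles, the approximation exponent is $r/(d-k)$. A univariate profile around a curved $k$-manifold is thus worth as much as a $k$-variate profile on a subspace. For curves, this means no gain over ordinary ridge functions. For hypersurfaces, the exponent is independent of the dimension, although the constants are not.

Three questions remain open. Our lower bounds do not cover sleeve functions with a fixed separation whose profile is active across ambiguous points. This includes strictly increasing profiles whenever the domain contains such points, and Theorem 7.1 shows only that uniform separation and crease-freeness cannot both be dropped. We also do not know whether profiles of unrestricted size change the exponent. Finally, it is unclear whether the logarithmic factor for $C^2$-manifolds can be removed.
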